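# Covert Entanglement Generation over Bosonic Channels: The Corrected Capacity, Achieved Without a Secret Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the covert entanglement-generation capacity of the lossy thermal-noise bosonic channel for every transmittance $0<\eta<1$ and every positive noise level. Under relative-entropy covertness it equals $c_{\rm cov}c_{\rm ent}$, where $c_{\rm cov}$ is the known covertness constant and $c_{\rm ent}$ is the quantum capacity per photon, a regularized quantity. This corrects the formula of Anderson et al., which we show is strictly too large for all such parameters. The capacity is achieved without a secret key, and the same rate carries arbitrary quantum states covertly and secretly. Unlimited key and hidden forward classical communication do not increase it. We do not remove the regularization, but we give a closed form that is always within one nat of $c_{\rm ent}$. We also find the capacity when the warden's error probability is constrained directly.

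## I. Introduction

In covert communication, Alice transmits to Bob while a warden, Willie, tries to decide whether she is transmitting at all. Over many noisy channels, $n$ uses then carry on the order of $\sqrt n$ bits [2]. For the lossy thermal-noise bosonic channel with transmittance $\eta$ and bath photon number $\bar n_{\rm B}$, the classical problem is solved [3], [4]. A relative-entropy budget $\delta$ allows about $c_{\rm cov}\sqrt{n\delta}$ photons, and with a secret key each photon carries $c_{\rm rel}$ nats, where

$$c_{\rm cov}=\frac{\sqrt{2\eta\bar n_{\rm B}(1+\eta\bar n_{\rm B})}}{1-\eta},\qquad c_{\rm rel}=\eta\log\Big(1+\frac1{(1-\eta)\bar n_{\rm B}}\Big).\tag{1}$$

This paper treats the corresponding problem for entanglement.

### A. Motivation

Distributed quantum sensing and computing consume entanglement, so hiding them requires hiding its distribution. A designer needs to know how much entanglement a covert link delivers, how much secret key it consumes, and whether it can also carry unknown quantum states. Teleportation does not immediately answer the last question, because its classical messages must be hidden too.

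### B. Prior Work and Research Gap

Covert quantum communication was introduced in [5], and square-root bounds with unmatched constants appear in [6]. Kimelfeld, Bash, and Pereg [7] study keyless covert entanglement generation in finite dimensions. Their warden holds the entire environment, and his outputs must lie in the support of his innocent output. The entire environment of the bosonic channel violates this condition.

The closest work is that of Anderson et al. [1]. Its main result, Theorem 2, states that the key-assisted covert entanglement-generation capacity is $c_{\rm cov}c_{\rm rel}$. It leaves open the key requirement and the transmission of quantum states. We show that this value is a valid upper bound but is never achievable, and Remark 1 locates the error. The single- and dual-rail schemes of [1] rely on a different argument. They use $\mathcal O(\sqrt n\log n)$ key bits, and their stated rates are below $c_{\rm cov}$ when measured in nats.

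Without covertness, the quantum capacity per unit cost was defined in [8]. Noh, Pirandola, and Jiang [9] improved low-energy rates by mixing thermal and vacuum modes. The quantum capacity is now known in low-noise regions [10]–[12], but these exclude the limit of vanishing input energy, which covertness imposes. In that limit, Zhuang [12, Cor. 2] obtains the rate per photon $(2\eta-1)\log(1/\bar n_{\rm B})+\mathcal O_\eta(1)$ as $\bar n_{\rm B}\to0$ at fixed $\eta>1/2$.

### C. Our Contributions

For all $0<\eta<1$ and $\bar n_{\rm B}>0$ we prove the following.

1. The covert entanglement-generation capacity is $c_{\rm cov}c_{\rm ent}$, with $c_{\rm ent}$ the regularized quantity (4). It is the same with no key as with unlimited key, and it equals the covert capacity for arbitrary quantum states (Theorem 1).
2. If Willie's trace distance is limited to $\delta\in(0,1)$ instead, the optimal coefficient of $\sqrt n$ is $2\,{\rm erf}^{-1}(\delta)\,c_{\rm cov}c_{\rm ent}$ (Theorem 2).
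3. An elementary expression bounds $c_{\rm ent}$ from above, is strictly smaller than $c_{\rm rel}$, and is within one nat of $c_{\rm ent}$ (Theorem 3).

Our construction spreads a short quantum code over all $n$ modes with a random interferometer. Under sparse signaling, detectability depends on all factorial moments of the signal's photon number [13]. After spreading, only the mean matters. Bob can identify the interferometer from the signal itself while barely disturbing the encoded state, which removes the key. This step adapts Bloch's resolvability argument for keyless classical codes [14].

Section II gives the model, and Section III proves the capacity theorems. Sections IV and V evaluate the capacity, and Section VI concludes. The appendices hold the remaining proofs.

## II. Preliminaries

### A. Notation

Logarithms are natural, so one ebit is $\log2$ nats. The total photon-number operator is $\hat N$, and $N(\rho)={\rm tr}[\hat N\rho]$. The thermal state $\theta_z$ has mean photon number $z$ and entropy $g(z)=(1+z)\log(1+z)-z\log z$. For a finite-energy state on $r$ modes,

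$$D(\rho\|\theta_z^{\otimes r})=-S(\rho)+r\log(1+z)+g'(z)N(\rho),\qquad g'(z)=\log(1+1/z).\tag{2}$$

We write $\Phi$ and $\pi$ for the maximally entangled and maximally mixed states. A sequence is *negligible* if it is $\mathcal O(e^{-b\sqrt n})$ for some $b>0$. We use data processing, Uhlmann's theorem, and the gentle measurement lemma in their standard forms [15].

We also use Winter's continuity bound [16, Lem. 15]. If $r$-mode states satisfy $N(\rho),N(\rho')\le rE$ and $\frac12\|\rho-\rho'\|_1\le\epsilon\le\frac12$, then, with $h$ the binary entropy,

$$|S(\rho)-S(\rho')|\le2\epsilon r\,g(E/\epsilon)+h(\epsilon).\tag{3}$$

### B. Channel and System Model

The model is that of [1]. Alice's mode $A$ meets a bath mode in the state $\theta_{\bar n_{\rm B}}$ on a beamsplitter of transmittance $\eta$. Bob receives one output, $B$, and Willie the other, $W$. The entire environment $F$ consists of $W$ and a purification of the bath. For an input $\sigma$ on any number of modes, the corresponding outputs are $\sigma_B,\sigma_W,\sigma_F$. Put

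$$w=(1-\eta)\bar n_{\rm B},\qquad y=\eta\bar n_{\rm B},\qquad\tau=\frac{\eta}{1+w}.$$

A $(t,z)$-*attenuator* is the phase-insensitive Gaussian channel that maps $\theta_x$ to $\theta_{z+tx}$. Bob has an $(\eta,w)$-attenuator and Willie a $(1-\eta,y)$-attenuator. We need two standard properties.

*Cascade.* A $(t,z)$-attenuator is pure loss of transmittance $t/(1+z)$ followed by a quantum-limited amplifier of gain $1+z$ [17]. The loss thins the total photon count binomially. On $n$ modes, the amplifier adds to a count $i$ the sum of $n+i$ independent geometric variables of mean $z$. For Bob's channel we may take $F=F_1F_2$, where $F_1$ holds the lost photons and $F_2$ is the amplifier's idler.

*Covariance.* The interferometers on $n$ modes represent the group ${\rm U}(n)$. They commute with $\hat N$ and with $n$ uses of any attenuator. The $k$-photon subspaces are inequivalent irreducible representations.

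The coherent information is $I_{\rm c}(\sigma)=S(\sigma_B)-S(\sigma_F)$. The quantum capacity per photon is

$$c_{\rm ent}=\sup_{r\ge1}\ \sup_{\sigma}\frac{I_{\rm c}(\sigma)}{N(\sigma)},\tag{4}$$

where $\sigma$ ranges over $r$-mode states with $0<N(\sigma)<\infty$. Pure inputs have $I_{\rm c}=0$, so $c_{\rm ent}\ge0$.

### C. Hypothesis Testing and Covertness

A silent Alice inputs vacuum, and Willie then sees $\Theta_W=\theta_y^{\otimes n}$. An input $\rho$ is $\delta$-*covert* if

$$D(\rho_W\|\Theta_W)\le\delta.\tag{5}$$

Section III-B uses instead

$$\tfrac12\|\rho_W-\Theta_W\|_1\le\delta.\tag{6}$$

With equal priors, (6) says exactly that every test errs with probability at least $(1-\delta)/2$.

### D. Secrecy and Decoding Reliability

An *assisted $(d,n,\epsilon,\delta)$ generation code* has a discrete random variable $K$, states $\rho^k_{RA^n}$ with $\dim R=d$, and decoders $\mathcal D_k:B^n\to\check M$. Alice and Bob know $K$, and Willie does not. Averaged over $K$, the input must be $\delta$-covert and the state of $R\check M$ must have fidelity at least $1-\epsilon$ with $\Phi$. Since the states $\rho^k$ are arbitrary, $K$ covers both an unlimited key and a hidden classical message from Alice to Bob.

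A *keyless $(d,n,\epsilon,\delta)$ transmission code* has only an encoding channel $\mathcal C:\mathbb C^d\to A^n$ and a decoder. It must meet three conditions.

- *Reliability:* every pure state of the message and a reference is recovered with fidelity at least $1-\epsilon$.
- *Covertness:* $\mathcal C(\rho)$ is $\delta$-covert for every message state $\rho$.
- *Secrecy:* $\|\mathcal C(\rho)_W-\mathcal C(\rho')_W\|_1\le\epsilon$ for all $\rho,\rho'$.

## III. Fundamental Limits on Covert Entanglement Generation

### A. Covert Capacity With and Without a Key

**Definition 1.** A rate $L$ is *achievable* by a class of codes if, for all $\epsilon,\delta>0$ and all large $n$, the class contains a $(d,n,\epsilon,\delta)$ code with $\log d\ge L\sqrt{n\delta}$.

**Definition 2.** The capacities $L_{\rm EG}$ and $L_{\rm Q}$ are the suprema of the rates achievable by assisted generation codes and by keyless transmission codes, respectively.

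Sending half of $\Phi$ shows that $L_{\rm Q}\le L_{\rm EG}$. The key-assisted capacity defined in [1] lies between the two.

**Theorem 1.** For $0<\eta<1$ and $\bar n_{\rm B}>0$,

$$L_{\rm EG}=L_{\rm Q}=c_{\rm cov}\,c_{\rm ent}.$$

*Proof.* We use two consequences of Theorem 3, whose proof is independent of this section: $c_{\rm ent}$ is finite, and $c_{\rm ent}>0$ implies $\eta>1/2$.

**Achievability.** We may assume $c_{\rm ent}>0$. Fix $0<c<c_{\rm ent}$ and $a>0$. We build keyless transmission codes that use about $a\sqrt n$ photons and carry $ca\sqrt n-\mathcal O(1)$ nats.

The first lemma describes a Haar-random interferometer. It is proved in Appendix A.

**Lemma 1.** Consider a $(t,z)$-attenuator with $z>0$, and let $\kappa=t^2/(z(1+z))$. Let $\rho_n$ be $n$-mode states whose total photon counts satisfy $T_n\le C\sqrt n$ and $T_n/\sqrt n\to a$ in probability. Let $\xi_n$ be the output for the input $\int U\rho_nU^\dagger\,dU$. Then $\xi_n=\Lambda_n\theta_z^{\otimes n}$, where $\Lambda_n$ is a function of $\hat N$ with ${\rm tr}[\Lambda_n^2\theta_z^{\otimes n}]\le e^{\kappa C^2}$. Moreover,

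$$D(\xi_n\|\theta_z^{\otimes n})\to\frac{\kappa a^2}2,\qquad\tfrac12\|\xi_n-\theta_z^{\otimes n}\|_1\to{\rm erf}\big(a\sqrt{\kappa/8}\big).$$

Tests of the form $\{\hat N>s_n\}$ attain the second limit.

For Willie's channel, $\kappa=2/c_{\rm cov}^2$.

**Construction.** The code is built from a seed state, which is obtained in Appendix B.

**Lemma 2.** There is a state $\sigma$ on some number $r$ of modes, with bounded photon number, such that $I_{\rm c}(\sigma)>cN(\sigma)>0$ and

$$D_B:=D(\sigma_B\|\theta_w^{\otimes r})\;>\;D_W:=D(\sigma_W\|\theta_y^{\otimes r}).$$

Set $m=\lfloor a\sqrt n/N(\sigma)\rfloor$ and $d=\lfloor e^{mcN(\sigma)}\rfloor$. For large $n$, define

$$\omega=\sigma^{\otimes m}\otimes|0\rangle\langle0|^{\otimes(n-rm)},\qquad\bar\omega=\int U\omega U^\dagger\,dU.$$

By the law of large numbers, Lemma 1 applies to $\omega$. Hence

$$D(\bar\omega_W\|\Theta_W)\to\frac{a^2}{c_{\rm cov}^2},\qquad\tfrac12\|\bar\omega_W-\Theta_W\|_1\to{\rm erf}\Big(\frac a{2c_{\rm cov}}\Big).\tag{7}$$

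Because $D_B>D_W$, a list of interferometers can be long enough to look Haar-random to Willie and short enough for Bob to decode.

**Lemma 3.** There are interferometers $U_1,\dots,U_J$ and operators $\Omega_j\ge0$ on $B^n$, with $\sum_j\Omega_j\le I$, for which the following are negligible:

$$1-\frac1J\sum_j{\rm tr}[\Omega_jU_j\omega_BU_j^\dagger],\qquad\Big\|\frac1J\sum_jU_j\omega_WU_j^\dagger-\bar\omega_W\Big\|_1.\tag{8}$$

The next lemma decomposes $\sigma^{\otimes m}$ into quantum codes.

**Lemma 4.** There is a finite ensemble $\{p_x,\phi^x\}$ of pure states on $R\otimes{\rm supp}\,\sigma^{\otimes m}$, with $\dim R=d$, such that $\sum_xp_x\phi^x_A=\sigma^{\otimes m}$ and $\sum_xp_x\|\phi^x_{RF}-\pi_R\otimes\sigma_F^{\otimes m}\|_1$ is negligible.

Lemmas 3 and 4 are proved in Appendices C and D.

The first quantity in (8) is a nonnegative affine function of the state placed on the first $rm$ modes. Its average over the states $\phi^x_A$ is therefore negligible. Choose one $x$ for which this quantity and $\|\phi^x_{RF}-\pi_R\otimes\sigma_F^{\otimes m}\|_1$ are both negligible.

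In particular, $\phi^x_R$ is negligibly far from $\pi_R$. Also, $I_{\rm c}(\sigma)\le S(\sigma)$ gives $d\le{\rm rank}\,\sigma^{\otimes m}$. By Uhlmann's theorem, a negligible change turns $\phi^x$ into $(I\otimes V)|\Phi\rangle$ for an isometry $V:\mathbb C^d\to{\rm supp}\,\sigma^{\otimes m}$. Since $R$ is decoupled from $F$, Uhlmann's theorem also gives a decoder $\mathcal D_0$ on $B^{rm}$ that recovers $\Phi$ with negligible error.

Alice draws $j$ uniformly, using private randomness only. Her encoder is

$$\mathcal C(\rho)=\frac1J\sum_jU_j\big(V\rho V^\dagger\otimes|0\rangle\langle0|^{\otimes(n-rm)}\big)U_j^\dagger.$$

Bob applies the instrument with Kraus operators $\sqrt{\Omega_j}$, completed by a failure outcome. On outcome $j$ he applies $U_j^\dagger$, discards the last $n-rm$ modes, and runs $\mathcal D_0$.

**Reliability.** When Alice sends half of $\Phi$, Bob finds $j$ except with negligible probability. By gentle measurement, the joint state of $RB^n$ is disturbed negligibly. By covariance, $U_j^\dagger$ undoes the interferometer. The entanglement infidelity $\epsilon_n$ of the whole scheme is thus negligible.

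We pass to worst-case messages as in [18]. Choose an orthonormal basis of $\mathbb C^d$ greedily, each vector having the largest infidelity among unit vectors orthogonal to its predecessors. These infidelities are nonincreasing and average at most $\epsilon_n$. Deleting the first $\lfloor d/2\rfloor$ vectors leaves a subspace $\mathcal S$, of dimension at least $d/2$, whose pure states have infidelity at most $2\epsilon_n$.

By [18, Thm. 2], the entanglement infidelity of a state supported on a subspace is at most $3/2$ times the worst pure-state infidelity there. On $\mathcal S$ it is therefore at most $3\epsilon_n$. We take $\mathcal S$ as the message space.

**Secrecy.** Suppose that a state $\rho_0$ has entanglement infidelity at most $\epsilon'$, and that $\rho\le2\rho_0$ is another state. We claim that

$$\|\mathcal C(\rho)_W-\mathcal C(\rho_0)_W\|_1\le6\sqrt{\epsilon'}.\tag{9}$$

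Run the scheme on a purification $\psi_{RM}$ of $\rho_0$, and call the final state $\xi$. Uhlmann's theorem gives a state $\xi'_W$ with $\|\xi_{RW}-\psi_R\otimes\xi'_W\|_1\le2\sqrt{\epsilon'}$. Tracing out $R$ puts $\mathcal C(\rho_0)_W$ within $2\sqrt{\epsilon'}$ of $\xi'_W$. Since $\rho/2\le\rho_0$, some measurement outcome on $R$ prepares the message $\rho$ with probability $1/2$. This puts $\mathcal C(\rho)_W$ within $4\sqrt{\epsilon'}$ of $\xi'_W$, and (9) follows.

Let $\rho$ be supported on $\mathcal S$. Apply (9) with $\rho_0=(\rho+\pi_{\mathcal S})/2$ to compare $\rho$ with $\pi_{\mathcal S}$, and with $\rho_0=\pi$ to compare $\pi_{\mathcal S}$ with $\pi$. Thus $\mathcal C(\rho)_W$ is negligibly far from $\mathcal C(\pi)_W$.

Since $W$ is part of $F$, the state $(V\pi V^\dagger)_W$ is negligibly far from $\sigma_W^{\otimes m}$. Together with (8), this shows that

$$\sup_{\rho\text{ on }\mathcal S}\|\mathcal C(\rho)_W-\bar\omega_W\|_1\quad\text{is negligible}.\tag{10}$$

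Secrecy follows.

**Covertness.** Both states in (10) come from inputs with at most $\mathcal O(\sqrt n)$ photons, so $\hat N^2$ has mean $\mathcal O(n^2)$ in both. By Cauchy–Schwarz, their mean photon numbers differ by at most $\mathcal O(n)$ times the square root of their trace distance. By (3), their entropies differ negligibly. Hence (2) and (7) give

$$D(\mathcal C(\rho)_W\|\Theta_W)\to a^2/c_{\rm cov}^2$$

uniformly in $\rho$. Every $a<c_{\rm cov}\sqrt\delta$ is therefore admissible. Since $\log\dim\mathcal S\ge ca\sqrt n-\mathcal O(1)$, we obtain $L_{\rm Q}\ge c_{\rm cov}c_{\rm ent}$.

**Converse.** Take an assisted generation code whose average input has mean photon number $\bar N$. We first recover the photon budget of [3]. Willie's count has mean $ny+(1-\eta)\bar N$. Data processing and the variational formula for relative entropy give, for small $s>0$,

$$s\big(ny+(1-\eta)\bar N\big)\le\delta-n\log\big(1-y(e^s-1)\big)=\delta+nys+\tfrac n2y(1+y)s^2+\mathcal O(ns^3).$$

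The choice $s=\sqrt{2\delta/(ny(1+y))}$ yields $\bar N\le c_{\rm cov}\sqrt{n\delta}+\mathcal O(1)$.

By refining $K$, we may assume that every $\rho^k_{RA^n}$ is pure. Let $\xi^k_{R\check M}$ be the decoded state and $f_k$ its fidelity with $\Phi$. The test $\Phi$ accepts $\pi_R\otimes\xi^k_{\check M}$ with probability $d^{-2}$. By (4) and data processing,

$$c_{\rm ent}N(\rho_A^k)\ge I_{\rm c}(\rho^k_A)\ge D(\xi^k\|\pi_R\otimes\xi^k_{\check M})-\log d\ge(2f_k-1)\log d-\log2.$$

Averaging over $K$ gives a bound that does not use covertness:

$$(1-2\epsilon)\log d\le c_{\rm ent}\bar N+\log2.\tag{11}$$

Insert the photon budget, let $n\to\infty$, and then let $\epsilon\to0$. This gives $L_{\rm EG}\le c_{\rm cov}c_{\rm ent}$. ∎

### B. Covertness Measured by the Warden's Error Probability

**Theorem 2.** Let $0<\eta<1$, $\bar n_{\rm B}>0$, and $0<\delta<1$, and define covertness by (6). Call $\ell$ achievable if, for every $\epsilon>0$ and all large $n$, there is a $(d,n,\epsilon,\delta)$ code with $\log d\ge\ell\sqrt n$. For both classes of codes, the supremum of the achievable $\ell$ is

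$$2\,{\rm erf}^{-1}(\delta)\,c_{\rm cov}\,c_{\rm ent}.$$

*Proof.* **Achievability.** By (7) and (10), the codes above satisfy (6) for large $n$ whenever $a<2c_{\rm cov}{\rm erf}^{-1}(\delta)$.

**Converse.** Condition (6) does not bound the mean photon number. Appendix E extracts a low-energy code and applies (11) to it. ∎

## IV. A Closed Form Within One Nat

**Theorem 3.** Let $0<\eta<1$ and $\bar n_{\rm B}>0$, and set

$$\bar c=\max\{2\tau-1,0\}\,\log\Big(1+\frac1w\Big),\qquad\Delta=\min\Big\{1,\ 2(1-\tau)\log\frac e{1-\tau}\Big\}.$$

Then $\bar c-\Delta\le c_{\rm ent}\le\bar c$. If $w\ge\eta-\frac12$, then $c_{\rm ent}=0$.

The last statement is the known antidegradability region [19]. The upper bound uses degradable extensions that interpolate between the construction of [20] and the amplifier-then-loss decomposition of [19]. Bounding the rate per photon by the slope of an extension at the vacuum is also the method of [12].

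*Proof.* Write $\beta=g'(w)$.

**Upper bound.** Take $t>0$ with $\eta-w\le t\le\eta$. Define $u,v\ge0$ by

$$t\cosh^2u=\eta,\qquad(1-t)\sinh^2v=w-\eta+t,$$

and let $M=\sinh^2(u+v)$. With vacuum modes $\hat e_0,\hat e_1,\hat e_2$, define a channel $\mathcal G_p$ from one mode to two by

$$\hat b_1=\sqrt p\,\big(\sqrt{M+1}\,\hat a+\sqrt M\,\hat e_0^\dagger\big)+\sqrt{1-p}\,\hat e_1,$$

$$\hat b_2=\sqrt p\,\big(\sqrt{M+1}\,\hat e_0+\sqrt M\,\hat a^\dagger\big)+\sqrt{1-p}\,\hat e_2.$$

This is a two-mode squeezer followed by equal pure loss on both arms. The complement of $\mathcal G_t$ is therefore $\mathcal G_{1-t}$, and further loss turns $\mathcal G_p$ into $\mathcal G_{p'}$ whenever $p'\le p$. The mode

$$\hat b_1\cosh v-\hat b_2^\dagger\sinh v=\sqrt t\,(\hat a\cosh u+\hat e_0^\dagger\sinh u)+\sqrt{1-t}\,(\hat e_1\cosh v-\hat e_2^\dagger\sinh v)$$

at the output of $\mathcal G_t$ has transmittance $\eta$ and noise $t\sinh^2u+(1-t)\sinh^2v=w$. So Bob's channel is a post-processing of $\mathcal G_t$, and every finite-energy $r$-mode input satisfies

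$$I_{\rm c}(\sigma)\le S\big(\mathcal G_t^{\otimes r}(\sigma)\big)-S\big(\mathcal G_{1-t}^{\otimes r}(\sigma)\big).\tag{12}$$

If $w\ge\eta-\frac12$, choose $t=\min\{\eta,\frac12\}$. Then $\mathcal G_t$ is antidegradable, the right side of (12) is nonpositive, and $c_{\rm ent}=0$.

Otherwise choose $t=\eta-w(1-\tau)>\frac12$. Then

$$t\sinh^2u=w(1-\tau),\qquad t\cosh^2u=(1+w)\tau,$$

$$(1-t)\sinh^2v=w\tau,\qquad(1-t)\cosh^2v=(1+w)(1-\tau).$$

The addition formula for $\sinh$ gives $t(1-t)M=w(1+w)$. Also, $2t-1=(1+2w)(2\tau-1)$.

For $p\in\{t,1-t\}$, let $\gamma_p=\mathcal G_p(|0\rangle\langle0|)$. This Gaussian state has

$$X_p:=\langle\hat b_i^\dagger\hat b_i\rangle+\tfrac12=pM+\tfrac12,\qquad Y_p:=\langle\hat b_1\hat b_2\rangle=p\sqrt{M(M+1)}.$$

Since $X_p^2-Y_p^2=\frac14+p(1-p)M=(w+\frac12)^2$, it is a two-mode squeezed copy of $\theta_w^{\otimes2}$. Thus $S(\gamma_p)=2g(w)$ and

$$-\log\gamma_p={\rm const}+\frac{\beta}{w+\frac12}\Big[X_p(\hat b_1^\dagger\hat b_1+\hat b_2^\dagger\hat b_2)-Y_p(\hat b_1\hat b_2+\hat b_1^\dagger\hat b_2^\dagger)\Big].$$

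Relative to vacuum, any input of mean photon number $E$ raises the total output photon number by $p(2M+1)E$ and raises $\langle\hat b_1\hat b_2\rangle$ by $Y_pE$. Now $p(2M+1)X_p-2Y_p^2=\frac p2+w(1+w)$. Summing over modes gives

$$S\big(\mathcal G_p^{\otimes r}(\sigma)\big)=2rg(w)+\beta\,\frac{p+2w(1+w)}{1+2w}\,N(\sigma)-D\big(\mathcal G_p^{\otimes r}(\sigma)\,\big\|\,\gamma_p^{\otimes r}\big).$$

By data processing, the relative entropy for $p=t$ is at least that for $p=1-t$. Hence (12) yields

$$I_{\rm c}(\sigma)\le\beta\,\frac{2t-1}{1+2w}\,N(\sigma)=(2\tau-1)\beta N(\sigma).$$

**Lower bound.** Use the input $\theta_E$ with $E=xw$ and $0<x\le1$. Subadditivity of entropy on $F_1F_2$ gives

$$I_{\rm c}(\theta_E)\ge g(w+\tau wE+\tau E)-g(w+\tau wE)-g((1-\tau)E).$$

Since $g'$ is convex, the first difference is at least $\tau Eg'(z)$, where $z=w+\tau E(w+\frac12)$. Moreover,

$$\beta-g'(z)=\log\Big(1+\frac{z-w}{w(1+z)}\Big)\le\tau x\,\frac{w+\frac12}{w+1}.$$

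For the last term, use $g(s)\le s(1+g'(s))$ and $g'(\lambda w)\le\beta-\log\lambda$ for $0<\lambda\le1$. We obtain

$$c_{\rm ent}\ge(2\tau-1)\beta-\tau^2x\,\frac{w+\frac12}{w+1}-(1-\tau)\log\frac e{(1-\tau)x}.\tag{13}$$

As $c_{\rm ent}\ge0$, we may assume $\tau>\frac12$. For $x=1-\tau$, the two subtracted terms total at most $2(1-\tau)\log\frac e{1-\tau}$.

It remains to show $c_{\rm ent}\ge\bar c-1$. If $w\ge\frac14$, then $\tau<\frac45$ and $\bar c\le\frac35\log5<1$, so the claim is trivial. If $w<\frac14$, take $x=1$. The subtracted terms then total at most

$$\tfrac35\tau^2+(1-\tau)\log\frac e{1-\tau}.$$

This function has derivative $\frac65\tau+\log(1-\tau)\le\frac\tau5-\frac{\tau^2}2<0$ on $[\frac12,1)$. At $\tau=\frac12$ it equals $0.15+\frac12(1+\log2)<1$. ∎

Since $2\tau-1<\tau<\eta$, we have $\bar c<c_{\rm rel}$.

**Corollary 1.** For all $0<\eta<1$ and $\bar n_{\rm B}>0$, we have $L_{\rm EG}<c_{\rm cov}c_{\rm rel}$.

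*Remark 1.* Corollary 1 contradicts the achievability part of [1, Thm. 2]. There is also a direct check. For $w\ge\eta$ the channel is entanglement-breaking, so the fidelity with $\Phi$ is at most $1/d$ for every key, although $c_{\rm cov}c_{\rm rel}>0$.

The error is in the code conversion. The quantum codewords in [1] are superpositions over all keys, while the classical decoding operators form a measurement only when the key is fixed. The coherent decoder sums over keys as well and is not an isometry. Our argument does not affect the classical secrecy result [1, Thm. 1].

## V. Performance Analysis

Table I compares rates in units of $c_{\rm cov}$. The lower bounds come from (13) with the listed $x$, and bounds are rounded outward. In these units, the single- and dual-rail rates stated in [1] never exceed $\sqrt2\log2<0.99$.

**Table I. Bounds on $L_{\rm EG}/c_{\rm cov}$, in nats.**

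| $\eta$ | $\bar n_{\rm B}$ | $x$ | Achievable without key | Upper bound with key | $c_{\rm rel}$ |
|---|---|---|---|---|---|
| 0.95 | $10^{-6}$ | 0.1 | 14.77 | 15.14 | 15.97 |
| 0.95 | $10^{-1}$ | 0.1 | 4.33 | 4.73 | 5.04 |
| 0.80 | $10^{-3}$ | 0.6 | 4.29 | 5.11 | 6.81 |
| 0.65 | $10^{-3}$ | 1 | 1.45 | 2.39 | 5.17 |
| 0.65 | 1 | – | 0 | 0 | 0.88 |

Theorem 3 settles two limits. For fixed $\eta>1/2$ and $\bar n_{\rm B}\to0$,

$$\frac{L_{\rm EG}}{c_{\rm cov}c_{\rm rel}}\to\frac{2\eta-1}\eta,$$

and the advantage over the photonic-qubit rates grows without bound. For fixed $\bar n_{\rm B}$ and $\eta\to1$, both $c_{\rm rel}-\bar c$ and $\Delta$ vanish. The formula of [1] is thus asymptotically correct in the limit of small loss.

## VI. Conclusion

On the thermal-noise bosonic channel, covertness limits quantum communication, to leading order, only through a photon budget. Each permitted photon can be used at the full quantum capacity per photon, with no key and for arbitrary messages. Determining $c_{\rm ent}$ exactly within the interval of Theorem 3 remains open, and that question no longer involves a warden. Our codes use random interferometers and collective measurements, so efficient constructions also remain to be found.

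## Appendix A: Random Interferometers

*Proof of Lemma 1.* The $k$-photon subspace has dimension $\nu_k=\binom{n+k-1}k$. By Schur's lemma, the averaged input is the mixture, with weights $\Pr(T_n=k)$, of the maximally mixed states on these subspaces. By covariance, the $k$th such state has output $\Lambda^{(k)}\theta_z^{\otimes n}$ for a function $\Lambda^{(k)}\ge0$ of $\hat N$.

Write $\langle f,f'\rangle={\rm tr}[ff'\theta_z^{\otimes n}]$, with norm $\|\cdot\|$. We claim that

$$\langle\Lambda^{(k)},\Lambda^{(l)}\rangle=\sum_{j\ge0}\frac{\kappa^j}{\nu_j}\binom kj\binom lj.\tag{14}$$

The case $n=1$ is equivalent to [13, Lem. 3].

The input $\theta_x^{\otimes n}$ has count distribution $p_x(k)=\nu_kx^k(1+x)^{-n-k}$, which satisfies $\sum_kp_x(k)\binom kj=\nu_jx^j$. Its likelihood ratio $\Gamma_x=\sum_kp_x(k)\Lambda^{(k)}$ is that of $\theta_{z+tx}^{\otimes n}$ to $\theta_z^{\otimes n}$. Summing a geometric series in each mode gives, for $\kappa xx'<1$,

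$$\langle\Gamma_x,\Gamma_{x'}\rangle=(1-\kappa xx')^{-n}=\sum_j\nu_j(\kappa xx')^j.$$

So the two sides of (14) have the same finite average under $p_x(k)p_{x'}(l)$. All terms are nonnegative. Multiplying by $(1+x)^n(1+x')^n$ and comparing power series in $x/(1+x)$ and $x'/(1+x')$ proves (14).

Let $\mu_j=\mathbb E\binom{T_n}j$ and $x=a/\sqrt n$. Then

$$\|\Lambda_n\|^2=\sum_j\frac{\kappa^j\mu_j^2}{\nu_j},\qquad\langle\Lambda_n,\Gamma_x\rangle=\sum_j(\kappa x)^j\mu_j,\qquad\|\Gamma_x\|^2=\Big(1-\frac{\kappa a^2}n\Big)^{-n}.$$

The bounds $\mu_j\le(C\sqrt n)^j/j!$ and $\nu_j\ge n^j/j!$ give $\|\Lambda_n\|^2\le e^{\kappa C^2}$. For fixed $j$, we have $\mu_j/n^{j/2}\to a^j/j!$ and $\nu_j/n^j\to1/j!$. By dominated convergence, all three expressions tend to $e^{\kappa a^2}$. Hence $\|\Lambda_n-\Gamma_x\|\to0$, and so $\|\xi_n-\theta_{z+tx}^{\otimes n}\|_1\to0$.

Integrating $|1+\log u|\le u+u^{-1/2}$ gives

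$$|u\log u-v\log v|\le\tfrac12|u-v|(u+v)+2\sqrt{|u-v|}.$$

By Cauchy–Schwarz, it follows that

$$D(\xi_n\|\theta_z^{\otimes n})=nD(\theta_{z+tx}\|\theta_z)+o(1)\to\kappa a^2/2.$$

Finally, $\Gamma_x$ increases with $\hat N$, so a threshold test is optimal between the two thermal products. The standardized count converges under them to unit-variance normal laws with means $0$ and $a\sqrt\kappa$. Their total variation distance is ${\rm erf}(a\sqrt{\kappa/8})$. ∎

## Appendix B: The Seed State

*Proof of Lemma 2.* The normalized photon-number truncations of a finite-energy state converge to it in trace norm and in mean photon number. By (2) and (3), $I_{\rm c}$, $D_B$, and $D_W$ converge as well. So some $\sigma'$ with bounded photon number has $I_{\rm c}(\sigma')>cN(\sigma')>0$.

Since $\eta>1/2$, Willie's channel is Bob's followed by a beamsplitter of transmittance $(1-\eta)/\eta$ with a fresh bath $\theta_{\bar n_{\rm B}}$. Data processing gives $D_B\ge D_W$ for $\sigma'$.

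A coherent state of unit mean photon number has $D_B=\eta g'(w)>(1-\eta)g'(y)=D_W$, because $\eta>1-\eta$ and $w<y$. Some truncation $\chi$ of it keeps the strict inequality. It is pure, so $I_{\rm c}(\chi)=0$. All these quantities add under tensor products, so $\sigma=\sigma'^{\otimes q}\otimes\chi$ works for large $q$. ∎

## Appendix C: Selecting the Interferometer Without a Key

*Proof of Lemma 3.* **Typical projectors.** Fix $\zeta>0$. For $X\in\{B,W,F\}$, write $S_X=S(\sigma_X)$, and let $\Pi_X$ project onto the eigenvalues of $\sigma_X^{\otimes m}$ between $e^{-m(S_X+\zeta)}$ and $e^{-m(S_X-\zeta)}$. Its rank is at most $e^{m(S_X+\zeta)}$.

Let $P_B$ project onto the eigenvalues of $\theta_w^{\otimes rm}$ between $e^{-m(S_B+D_B+\zeta)}$ and $e^{-m(S_B+D_B-\zeta)}$. Define $P_W$ likewise from $\theta_y^{\otimes rm}$, $S_W$, and $D_W$.

Each projector fails with negligible probability on the corresponding $\sigma_X^{\otimes m}$. Indeed, $\sigma$ is bounded by a multiple of $\theta_1^{\otimes r}$, so $\sigma_X$ is bounded by a multiple of a Gaussian state. Hence ${\rm tr}\sqrt{\sigma_X}<\infty$, and both $-\log\sigma_X$ and $\hat N$ have finite moment generating functions near zero in the state $\sigma_X$. The Chernoff bound applies.

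Now take $\zeta=(D_B-D_W)/8$ and $J=\lceil e^{m(D_W+4\zeta)}\rceil$. Draw $U_1,\dots,U_J$ independently from the Haar measure.

**Willie's state.** Let

$$\omega'=P_W\Pi_W\sigma_W^{\otimes m}\Pi_WP_W\otimes\theta_y^{\otimes(n-rm)}.$$

By gentle measurement, $\|\omega'-\omega_W\|_1$ is negligible. The eigenvalue bounds give $\omega'\le\lambda\Theta_W$ with $\lambda=e^{m(D_W+2\zeta)}$. So $\omega'=\Theta_W^{1/2}Z\Theta_W^{1/2}$ for some $0\le Z\le\lambda I$.

Put $Y=\Theta_W^{1/4}Z\Theta_W^{1/4}$. Then $\|Y\|_2^2={\rm tr}[Z\omega']\le\lambda$. Hölder's inequality gives $\|\Theta_W^{1/4}X\Theta_W^{1/4}\|_1\le\|X\|_2$ for every $X$, and interferometers commute with $\Theta_W$. Bounding the variance of the mean of the independent operators $U_jYU_j^\dagger$ therefore yields

$$\mathbb E\Big\|\frac1J\sum_jU_j\omega'U_j^\dagger-\int U\omega'U^\dagger dU\Big\|_1\le\sqrt{\lambda/J}\le e^{-m\zeta}.$$

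Replacing $\omega'$ by $\omega_W$ adds a negligible term.

**Bob's measurement.** By Lemma 1 for Bob's channel, $\bar\omega_B=\Lambda\theta_w^{\otimes n}$ with $\|\Lambda\|=\mathcal O(1)$. Let $Q$ project onto $\{\Lambda\le e^{m\zeta}\}$. It commutes with interferometers, so

$${\rm tr}[(I-Q)\omega_B]={\rm tr}[(I-Q)\bar\omega_B]\le e^{-m\zeta}\|\Lambda\|^2.$$

Set $H=Q(P_B\Pi_BP_B\otimes I)Q$. Gentle measurement shows that $1-{\rm tr}[H\omega_B]$ is negligible. Also,

$${\rm tr}[H\bar\omega_B]\le e^{m\zeta}\,{\rm tr}[\Pi_BP_B\theta_w^{\otimes rm}P_B]\le e^{-m(D_B-3\zeta)}.$$

Let $H_j=U_jHU_j^\dagger$, $\Sigma=e^{-m}I+\sum_jH_j$, and $\Omega_j=\Sigma^{-1/2}H_j\Sigma^{-1/2}$. The Hayashi–Nagaoka inequality [21] gives $I-\Omega_j\le2(I-H_j)+4(\Sigma-H_j)$. By independence, the expected error is at most

$$2(1-{\rm tr}[H\omega_B])+4Je^{-m(D_B-3\zeta)}+4e^{-m}.$$

The middle term is at most $8e^{-m\zeta}$. The sum of the two quantities in (8) thus has negligible expectation, and some realization makes both negligible. ∎

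## Appendix D: The Inner Quantum Code

*Proof of Lemma 4.* We use the one-shot decoupling bound [22]. Let $\varphi\ge0$ act on a finite-dimensional space $RXF$, with $\dim R=d$, and let $G$ be Haar-random on $RX$. Then

$$\mathbb E\sum_x\Big\|\langle x|G\varphi G^\dagger|x\rangle-\frac{\pi_R\otimes\varphi_F}{\dim X}\Big\|_1\le\sqrt{d\,\dim F\;{\rm tr}\,\varphi^2},\tag{15}$$

where $\{|x\rangle\}$ is an orthonormal basis of $X$.

Purify $\sigma^{\otimes m}$ by a finite-dimensional system $RX$, and let $|\Psi\rangle_{RXBF}$ be the channel output. Take the projectors of Appendix C with $2\zeta<I_{\rm c}(\sigma)-cN(\sigma)$. The vector $|\Psi'\rangle=\Pi_B\Pi_F|\Psi\rangle$ is negligibly far from $|\Psi\rangle$. Its $F$ part lies in a space of dimension at most $e^{m(S_F+\zeta)}$, and

$${\rm tr}\,(\Psi'_{RXF})^2={\rm tr}\,(\Psi'_B)^2\le e^{-m(S_B-\zeta)}.$$

So (15) is negligible for $\varphi=\Psi'_{RXF}$. By contractivity of the trace norm, its left side remains negligible for $\varphi=\Psi_{RXF}$. Fix a $G$ for which the sum is negligible.

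Apply $G$ to the purification of the input and measure $X$. This produces an ensemble $\{p_x,\phi^x\}$ with average input $\sigma^{\otimes m}$. These operations commute with the channel, so

$$\sum_x\Big\|p_x\phi^x_{RF}-\frac{\pi_R\otimes\sigma_F^{\otimes m}}{\dim X}\Big\|_1$$

is negligible. Taking traces shows that $\sum_x|p_x-1/\dim X|$ is negligible too. The triangle inequality completes the proof. ∎

## Appendix E: Converse Under Trace Distance

*Proof of the converse in Theorem 2.* Classically, one keeps the low-weight codewords [23]. A quantum code may superpose different energies, so we make the selection through a measurement on the environment.

Fix $2c_{\rm cov}{\rm erf}^{-1}(\delta)<a'<a''$, and let $\gamma={\rm erf}(a'/(2c_{\rm cov}))-\delta>0$. Fix $\epsilon<\gamma/2$. Consider assisted $(d,n,\epsilon,\delta)$ codes under (6), with states $\psi^k$ that we again take to be pure. Let $T$ be the total photon count of the average input.

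**The low-energy part has positive weight.** Let $\mathsf P_i$ be the law of Willie's count given $T=i$. By the cascade description, $\mathsf P_i$ increases stochastically with $i$. Put $i_n=\lceil a'\sqrt n\rceil$. Lemma 1 supplies threshold events $\mathcal A_n$ with $\mathsf P_{i_n}(\mathcal A_n)-\mathsf P_0(\mathcal A_n)\to\delta+\gamma$. Condition (6) implies

$$\delta\ge\mathsf P_{i_n}(\mathcal A_n)-\Pr(T<i_n)-\mathsf P_0(\mathcal A_n).$$

Hence $\Pr(T\le a'\sqrt n)\ge\gamma-o(1)$.

**The environment identifies that part.** By the pigeonhole principle, there is $b\in[a'\sqrt n,a''\sqrt n]$ with $\Pr(|T-b|<n^{1/3})=\mathcal O(n^{-1/6})$.

Let $T_1$ count the photons in $F_1^n$. The loss stage of Bob's channel conserves the combined photon number of its two outputs. After that stage, $T$ and $T_1$ are therefore jointly measurable, and $T_1$ given $T$ is binomial with parameters $T$ and $1-\tau$. By Chebyshev's inequality and monotonicity in $T$, the events $\{T\le b\}$ and $\{T_1\le(1-\tau)b\}$ disagree with probability $\mathcal O(n^{-1/6})$.

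Let $P$ on $A^n$ and $P_1$ on $F_1^n$ be the projectors of these two events, and let $\mathsf V$ be the channel isometry. The last statement reads

$$\mathbb E_K\big\|P_1\mathsf V|\psi^K\rangle-\mathsf VP|\psi^K\rangle\big\|^2\to0.\tag{16}$$

**The selected part is a good code.** Let $Z_k=I-({\rm id}\otimes\mathcal D_k^*)(\Phi)$ be the error operator on $RB^n$. It commutes with $P_1$, so $\mathbb E_K\|Z_K^{1/2}P_1\mathsf V|\psi^K\rangle\|^2\le\epsilon$. By (16),

$$\mathbb E_K\big\|Z_K^{1/2}\mathsf VP|\psi^K\rangle\big\|^2\le\epsilon+o(1).$$

Form a new code from the normalized vectors $P|\psi^k\rangle$, with weights proportional to $\Pr(K=k)\,\|P|\psi^k\rangle\|^2$ and the same decoders. It uses at most $a''\sqrt n$ photons and has infidelity at most $\epsilon/\gamma+o(1)$. By (11),

$$\limsup_{n\to\infty}\frac{\log d}{\sqrt n}\le\frac{c_{\rm ent}\,a''}{1-2\epsilon/\gamma}.$$

Let $\epsilon\to0$, and then let $a''$ decrease to $2c_{\rm cov}{\rm erf}^{-1}(\delta)$. ∎
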